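# No Test Required: Boltzmann Q-Learning Already Solves Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that *Boltzmann Q-learning* (BQL), with its textbook update, a constant step size, a constant temperature and optimistic initial values, learns every finite two-player zero-sum Markov game in polynomial time. Let the game have $S$ states, $A$ actions and horizon $H$. Against any opponent, whose actions it never sees, BQL falls short of the minimax value by $\tilde O(H^{5/3}(SA)^{1/3}K^{2/3})$ over $K$ episodes. In self-play, explicit weighted averages of its policies form an $\epsilon$-Nash equilibrium after $\tilde O(H^7SA/\epsilon^4)$ episodes. Neither result needs a stationarity test, branching, importance weights, a second timescale or a reachability assumption. More generally, in any nonstationary environment, BQL earns nearly the optimal value of a reweighted average of the dynamics it faced. We also show where the minimax guarantee ends: once the learner holds one private card, it can fail for every step size and temperature.

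## 1. Introduction

A central goal of multi-agent learning is one simple rule that is optimal in a stationary environment and safe against an adversary. Q-learning is usually assumed to meet only the first requirement. An opponent can change the dynamics in response to the learner, and the learner's estimates are then biased by when it chose to try each action. Since Littman (1994), guarantees for zero-sum Markov games have therefore come from changing the algorithm.

D'Amico-Wong, Zhang, Lanctot and Parkes (2024) observed that BQL and counterfactual regret minimization (CFR) make very similar updates. Their ABCs algorithm uses a BQL-style update wherever a transition passes a test of *child stationarity*, and branches like CFR elsewhere. Their equilibrium theorem assumes a perfect stationarity oracle and gives no rate. Their work raises a more basic question: which kinds of nonstationarity actually defeat BQL?

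We show that nothing an opponent can do in a Markov game defeats it. The reason is the identity
$$
\pi(a\mid s)\,e^{-Q(s,a)/\tau}=\frac1{Z(s)},\qquad Z(s)=\sum_b e^{Q(s,b)/\tau},
$$
whose right side does not depend on $a$. A rarely played action is rarely updated, but in the coordinate $e^{-Q/\tau}$ its updates are larger by exactly the compensating factor. Boltzmann exploration thus performs importance weighting implicitly, and each infostate minimizes a regret in which episodes have weight $1/Z(s)$.

These weights differ between infostates and can vary exponentially, so the CFR decomposition does not apply. We replace it with an exponential inequality that links consecutive layers. This gives four results.

- **Any opponent.** BQL attains the minimax value up to $\tilde O(K^{2/3})$ regret, while exploiting the states where the opponent is stationary (Theorem 4.5). A discounted version holds along a single trajectory (Theorem 4.8).
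- **Any environment.** BQL is nearly optimal for an explicit average of the dynamics it faced (Theorem 4.6).
- **Self-play.** Two identical, independent copies of BQL yield an approximate Nash equilibrium in polynomial time (Corollary 4.7).
- **A limit.** BQL can fail to profit from information that its opponent lacks (Theorem 5.1).

### 1.1 Related Work

Minimax-Q (Littman, 1994) and R-max (Brafman and Tennenholtz, 2002) observe the opponent's actions and solve matrix games. Among payoff-based methods, Leslie and Collins (2005) divide the step size by the probability of the chosen action. Sayin et al. (2021) extend this to Markov games using a slower value update. Chen et al. (2023) use a separately updated policy, an inner and an outer loop, and an irreducibility assumption. For the uncorrected rule in normal-form games, Cominetti, Melo and Sorin (2010) prove convergence at high temperature. The closest result in spirit is by Beggs (2005), who proves an asymptotic minimax guarantee in repeated games for the different Erev–Roth rule.

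V-learning runs an adversarial bandit algorithm at every state. With it, Tian et al. (2021) obtain regret $\tilde O(H^2S_0^{1/3}A^{1/3}K^{2/3})$ against the minimax value, where $S_0$ is the number of states per layer. Our bound for BQL is the same when $S=HS_0$. Liu et al. (2026) strengthen the benchmark and adapt to the amount of nonstationarity. Jin et al. (2021) find equilibria at the faster rate $\epsilon^{-2}$. We do not improve the rates of these purpose-built methods. To our knowledge, ours are the first minimax and equilibrium guarantees, even asymptotic ones, for the unmodified Q-learning update in general zero-sum Markov games.

Optimistic initial values were analyzed in MDPs by Even-Dar and Mansour (2001). Our coordinate $e^{-Q/\tau}$ resembles the reciprocal probabilities of log-barrier mirror descent (Wei and Luo, 2018), where importance weighting is explicit.

## 2. Preliminaries

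### 2.1 Nonstationary Environments

The learner's infostates are divided into disjoint layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$. Let $S_h=|\mathcal S_h|$ and $S=\sum_hS_h$. Each infostate has at most $A$ actions, where $A\ge2$, and rewards lie in $[0,1]$. Layer $H$ is followed by a terminal state, at which all value functions are zero. For $s\in\mathcal S_h$, put $H_s=H-h+1$.

A *local law* $P$ at an infostate specifies, for each action $a$, a distribution $P(\cdot\mid a)$ of the reward and next infostate $(r,s')$.

Let $(\mathcal F_{k,h})$ be a filtration in which $\mathcal F_{k,h}$ contains everything the learner has seen on arriving at $s_{k,h}$, the $h$-th infostate of episode $k$. The environment selects an $\mathcal F_{k,h}$-measurable local law $P_{k,h}$. Conditionally on $\mathcal F_{k,h}$, the action $a_{k,h}$ is drawn from the learner's policy, and then $(r_{k,h},s_{k,h+1})$ is drawn from $P_{k,h}(\cdot\mid a_{k,h})$. We make no other assumption. The return of episode $k$ is $G_k=\sum_h r_{k,h}$.

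An MDP is the case in which each infostate always has the same local law.

### 2.2 Zero-Sum Games

In a *Markov game*, both players see the state $s$, choose actions $a$ and $b$ simultaneously, and receive $r$ and $1-r$, where $(r,s')\sim T(\cdot\mid s,a,b)$. If the opponent uses the mixed action $y$, the learner faces the local law $\sum_b y(b)T(\cdot\mid s,a,b)$. The opponent may choose $y$ knowing the entire past, including the learner's Q-values.

Let $J(\pi^1,\pi^2)$ be the expected return of player 1. The *exploitability* of a pair of policies is
$$
\max_\mu J(\mu,\pi^2)-\min_\nu J(\pi^1,\nu).
$$
A pair with exploitability at most $\epsilon$ is an $\epsilon$-Nash equilibrium.

Extensive-form games with perfect recall also fit Section 2.1. There, the opponent's strategy in an episode determines the belief at each infostate, and hence its local law.

## 3. Q-Learning as Regret Minimization

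### 3.1 Boltzmann Q-Learning

Let $Q_k$ be the table at the start of episode $k$, and define
$$
M_k(s)=\max_aQ_k(s,a),\qquad Z_k(s)=\sum_ae^{Q_k(s,a)/\tau},\qquad \pi_k(a\mid s)=\frac{e^{Q_k(s,a)/\tau}}{Z_k(s)}.
$$

> **Algorithm 1 (BQL).** Fix a step size $\alpha$ and a temperature $\tau$, and set $Q_1(s,a)=H_s$. In episode $k=1,\dots,K$, play $\pi_k$. For each transition $(s,a,r,s')$ of that episode, set
> $$Q_{k+1}(s,a)=(1-\alpha)Q_k(s,a)+\alpha\big(r+M_k(s')\big).$$
> Leave all other entries unchanged.

Except in Theorem 5.1, we assume throughout that
$$
0<\tau\le1,\qquad 0<\alpha\le\tau^2/H^2. \tag{1}
$$
Put $\eta=\alpha/\tau$, so that $\eta H\le1$ and $\eta H^2\le\tau$. Entries and targets at $s$ remain in $[0,H_s]$. One update therefore moves an entry by at most $\alpha H$, and changes $Z(s)$ by a factor of at most $e^{\eta H}\le e$.

The analysis also uses $V_k(s)=\tau\log Z_k(s)$, which satisfies
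$$
M_k(s)\le V_k(s)\le M_k(s)+\tau\log A,\qquad Q_k(s,a)=V_k(s)+\tau\log\pi_k(a\mid s). \tag{2}
$$

### 3.2 Local Regrets

For $s\in\mathcal S_h$, let $\mathcal K(s)$ be the set of episodes $k\le K$ that visit $s$. For such an episode, the expected target of action $a$, whether or not it is played, is
$$
u_k(s,a)=\mathbb E_{(r,s')\sim P_{k,h}(\cdot\mid a)}\big[r+M_k(s')\big].
$$
Define the *total weight* and the *local regret* by
$$
\Omega(s)=\sum_{k\in\mathcal K(s)}\frac1{Z_k(s)},\qquad
R(s,a)=\sum_{k\in\mathcal K(s)}\frac{u_k(s,a)-Q_k(s,a)}{Z_k(s)}.
$$

**Lemma 3.1.** *In every environment and for every $(s,a)$,*
$$
\mathbb E\big[R(s,a)-\tau\Omega(s)\big]\le\frac\tau\alpha\,e^{-H_s/\tau}.
$$

*Proof.* Let $\phi_k=e^{-Q_k(s,a)/\tau}$. If $(s,a)$ is played with target $y$, then $\phi_k$ is multiplied by $e^{-\eta(y-Q_k(s,a))}$. Otherwise it is unchanged. We have $e^{-x}\le1-x+x^2$ for $|x|\le1$, and $\pi_k(a\mid s)\phi_k=1/Z_k(s)$. Hence
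$$
\mathbb E[\phi_{k+1}-\phi_k\mid\mathcal F_{k,h}]
\le\frac{\mathbf 1\{s_{k,h}=s\}}{Z_k(s)}\Big(-\eta\big(u_k(s,a)-Q_k(s,a)\big)+\eta^2H^2\Big). \tag{3}
$$
Sum over $k$, and use $\phi_{K+1}\ge0$, $\phi_1=e^{-H_s/\tau}$ and $\eta H^2\le\tau$. ∎

### 3.3 BQL vs. CFR

CFR weights an iteration at $s$ by the probability that chance and the opponent lead to $s$ (Zinkevich et al., 2007). All its infostates therefore respond to the same average opponent. In expectation, BQL multiplies that weight by the learner's own reach probability and by $1/Z_k(s)$. Each infostate then responds to its own average opponent. In a Markov game this is harmless, because mixed actions chosen separately at each state always form a valid policy.

## 4. Learning Without a Test

### 4.1 Two Benchmarks

**Definition 4.1 (Local value).** Fix a nonempty set $\mathcal P(s)$ of local laws at each infostate. The *local value* is defined backward by
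$$
W(s)=\max_{\mu}\ \inf_{P\in\mathcal P(s)}\ \mathbb E_{a\sim\mu,\,(r,s')\sim P(\cdot\mid a)}\big[r+W(s')\big],
$$
where $\mu$ ranges over mixed actions.

This is the recursion of Shapley (1953), in the form used for robust MDPs (Wiesemann, Kuhn and Rustem, 2013). It gives the optimal value of an MDP when each $\mathcal P(s)$ is a singleton. It gives the minimax value of a Markov game when $\mathcal P(s)$ consists of all laws the opponent can induce.

**Definition 4.2 (Reweighted MDP).** After a run of BQL, the *reweighted MDP* has, at each visited $s\in\mathcal S_h$, the local law
$$
\bar P(\cdot\mid s,a)=\frac1{\Omega(s)}\sum_{k\in\mathcal K(s)}\frac{P_{k,h}(\cdot\mid a)}{Z_k(s)}.
$$
Its laws at unvisited infostates are arbitrary. Its optimal value function is $\bar W$.

### 4.2 From Local Regrets to Returns

For $s'\in\mathcal S_{h+1}$, let
$$
p_k(s')=\sum_a\pi_k(a\mid s_{k,h})P_{k,h}(s'\mid a),\qquad
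\widehat\Omega(s')=\sum_{k\le K}\frac{p_k(s')}{Z_k(s')}.
$$
Since $p_k(s')$ is the conditional probability of entering $s'$, we have $\mathbb E\,\widehat\Omega(s')=\mathbb E\,\Omega(s')$. For a function $W$ on infostates, put
$$
E_h=\sum_{s\in\mathcal S_h}e^{W(s)/\tau}\Omega(s),\qquad
F_h=\sum_{s\in\mathcal S_h}e^{W(s)/\tau}\widehat\Omega(s)\quad(2\le h\le H),\qquad F_{H+1}=K.
$$
The next lemma holds on every sample path, so $W$ and $\mu$ may depend on the run.

**Lemma 4.3.** *Suppose that a function $W$ and a policy $\mu$ satisfy, at every $s\in\mathcal S_h$,*
$$
\sum_{k\in\mathcal K(s)}\frac{\mathbb E_{a\sim\mu(s),\,(r,s')\sim P_{k,h}(\cdot\mid a)}[r+W(s')]-W(s)}{Z_k(s)}\ge0. \tag{4}
$$
*Then*
$$
E_h\le eA\,F_{h+1}+\frac1\tau\sum_{s\in\mathcal S_h}e^{W(s)/\tau}\sum_a\mu(a\mid s)\big(R(s,a)-\tau\Omega(s)\big).
$$

*Proof.* Fix $k$, and let $s=s_{k,h}$. For any $(a,r,s')$, set
$$
x=\frac{W(s)-V_k(s)}\tau,\qquad z=1+\log\pi_k(a\mid s)+\frac{W(s')-M_k(s')}\tau.
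$$
Then $e^x=e^{W(s)/\tau}/Z_k(s)$, and (2) gives
$$
\tau(x-z)=\big[r+M_k(s')-Q_k(s,a)-\tau\big]-\big[r+W(s')-W(s)\big]. \tag{5}
$$
By convexity, $e^x\le e^z+e^x(x-z)$. Average this inequality over $a\sim\mu(s)$ and $(r,s')\sim P_{k,h}(\cdot\mid a)$, and then sum over $k$.

The left side becomes $E_h$. The first bracket of (5) produces the regret term in the statement. The second bracket makes a nonpositive contribution by (4).

It remains to bound the average of $e^z$. If $h<H$, then $\mu(a\mid s)\le1$ and $e^{-M_k(s')/\tau}\le A/Z_k(s')$, so this average is at most
$$
eA\sum_{s'}p_k(s')\,\frac{e^{W(s')/\tau}}{Z_k(s')}.
$$
If $h=H$, it is at most $e$. In both cases the sum over $k$ is at most $eAF_{h+1}$. ∎

The term $\log\pi_k(a\mid s)$ in $z$ converts the transitions of the comparator $\mu$ into transitions that BQL itself makes. This is why no reachability assumption is needed.

Lemma 4.3 will show that the estimates of BQL are not too low. The next lemma shows that BQL earns what it estimates.

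**Lemma 4.4.** *Let $L=\sum_{k,h}\log\big(1/\pi_k(a_{k,h}\mid s_{k,h})\big)$. On every sample path,*
$$
\sum_{k\le K}\big(V_k(s_1)-G_k\big)\le\frac{HSA}\alpha+\tau L.
$$
*Moreover $\mathbb E\,e^L\le A^{KH}$, and hence $\mathbb EL\le KH\log A$.*

*Proof.* The sum of all entries of the table falls by at most $HSA$ during the run. Therefore
$$
-\frac{HSA}\alpha\le\sum_{k,h}\big(r_{k,h}+M_k(s_{k,h+1})-Q_k(s_{k,h},a_{k,h})\big).
$$
By (2), each summand is at most
$$
r_{k,h}+V_k(s_{k,h+1})-V_k(s_{k,h})-\tau\log\pi_k(a_{k,h}\mid s_{k,h}).
$$
Telescoping in $h$ proves the first claim. For the second, each factor $1/\pi_k(a_{k,h}\mid s_{k,h})$ of $e^L$ has conditional mean at most $A$. ∎

### 4.3 Convergence Guarantees

We now state the main results. The three theorems are proved in Appendices A–C.

**Theorem 4.5 (Any opponent).** *Suppose that $P_{k,h}\in\mathcal P(s_{k,h})$ always holds, and let $W$ be the local value. Under (1),*
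$$
\mathbb E\sum_{k\le K}\big(W(s_1)-G_k\big)\le4\tau HK\log A+\frac{2HSA}\alpha.
$$
*For $K\ge H^2SA$, the choices $\tau=(H^2SA/K)^{1/3}$ and $\alpha=\tau^2/H^2$ give the bound*
$$
7H^{5/3}(SA)^{1/3}K^{2/3}\log A.
$$

The learner does not know the sets $\mathcal P(s)$, and the bound does not depend on the number of the opponent's actions.

**Theorem 4.6 (Any environment).** *Let $\delta\in(0,1)$, $\tau\le1$ and $\iota=\log\frac{12SAKH}{\tau\delta}$. Suppose that $\alpha\le\tau^3/(144H^3\iota)$. In every environment, with probability at least $1-\delta$,*
$$
\bar W(s_1)-\frac1K\sum_{k\le K}G_k\ \le\ \epsilon_K:=\tau H\log(14A^2\iota)+\frac{3HSA}{\alpha K}.
$$
*This holds simultaneously for all choices of $\bar P$ at unvisited infostates.*

Now let both players of a Markov game run Algorithm 1 independently, with $A$ bounding both action sets. Superscripts identify the player. At each visited state, define
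$$
\bar\pi^1(s)\ \propto\sum_{k\in\mathcal K(s)}\frac{\pi^1_k(s)}{Z^2_k(s)},\qquad
\bar\pi^2(s)\ \propto\sum_{k\in\mathcal K(s)}\frac{\pi^2_k(s)}{Z^1_k(s)}.
$$
At unvisited states, let both policies be uniform. Each average uses the other player's normalizer, but these weights play no part in learning.

**Corollary 4.7 (Self-play).** *With the parameters of Theorem 4.6, the Markov policies $(\bar\pi^1,\bar\pi^2)$ have exploitability at most $2\epsilon_K$ with probability at least $1-2\delta$. In particular, $K=\tilde O(H^7SA/\epsilon^4)$ episodes suffice for an $\epsilon$-Nash equilibrium.*

*Proof.* Local laws are linear in the opponent's mixed action. Player 1's reweighted MDP can therefore be taken to be the MDP obtained by fixing $\bar\pi^2$, and likewise for player 2. Thus
$$
\bar W^1(s_1)=\max_\mu J(\mu,\bar\pi^2),\qquad \bar W^2(s_1)=H-\min_\nu J(\bar\pi^1,\nu).
$$
The two returns sum to $H$ in every episode. Adding the two instances of Theorem 4.6 proves the first claim. For the second, take $\tau=\tilde\Theta(\epsilon/H)$ and $\alpha=\tilde\Theta(\epsilon^3/H^6)$. ∎

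Finally, consider the original setting of Watkins and Dayan (1992), with $S$ states, no layers or resets, and a discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. All entries start at $H$, and the table is updated after each step with target $r_t+\gamma M_t(s_{t+1})$. Let $W$ be the unique fixed point of Definition 4.1 with $\gamma W(s')$ in place of $W(s')$.

**Theorem 4.8 (One discounted trajectory).** *Suppose that the local law at every step $t$ belongs to $\mathcal P(s_t)$. Under (1), for every $N$,*
$$
\frac1N\,\mathbb E\sum_{t\le N}\big((1-\gamma)W(s_t)-r_t\big)\le\tau\log(104A^2)+\frac{2HSA}{\alpha N}.
$$

## 5. Example Environments

**Weighted Rock Paper Scissors.** After rescaling the rewards, this is a Markov game with $S=H=1$ and $A=3$. Theorem 4.5 and Corollary 4.7 apply although the reward distributions change as the players learn. D'Amico-Wong et al. report that BQL fails on this game. There is no conflict: their temperature decays geometrically, whereas we require (1) and a reweighted average.

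**Matching Pennies.** The exploration rule matters. With rewards in $\{0,1\}$ and a fixed tie-breaking rule, an opponent who tracks the table holds $\varepsilon$-greedy Q-learning to $\varepsilon/2$ per round. BQL earns nearly $1/2$ against every opponent.

**A Partially Stationary Environment.** Suppose the opponent in a Markov game uses fixed mixed actions at some unknown states and behaves arbitrarily elsewhere. Take $\mathcal P(s)$ to be a singleton at the former states. Theorem 4.5 then guarantees the value of the game in which those moves are made by chance. BQL exploits the stationary part and is safe on the rest, without identifying either part.

**A One-Card Game.** Chance deals the learner a uniformly random private card in $\{1,2\}$. The opponent guesses the card, and the learner simultaneously checks or bets. The learner's rewards are as follows.

| | Guess is right | Guess is wrong |
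|---|---|---|
| Check | $1/4$ | $1/2$ |
| Bet | $0$ | $1$ |

Always betting earns $1/2$, and a uniform guess prevents anything better. The minimax value is therefore $1/2$. The local value is only $1/4$, because it lets the opponent guess separately for each card.

**Theorem 5.1.** *There is a constant $c>0$ with the following property. For every $\alpha\in(0,1]$ and $\tau>0$, some opponent who ignores the play holds the long-run expected average reward of Algorithm 1 in the one-card game to at most $1/2-c$. As $\tau\to0$, this bound improves to $3/8+o(1)$, uniformly in $\alpha$.*

The proof, in Appendix D, uses the "hot stove" effect of Denrell and March (2001): an action that did badly in one period is rarely tried when conditions improve.

## 6. Conclusion

The link between BQL and regret minimization does not depend on stationarity. BQL controls a weighted regret at every infostate, and these regrets combine into a guarantee for the whole environment. This suffices for MDPs, zero-sum Markov games and partially stationary mixtures of the two.

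Our results have several limitations. The polynomial bounds use optimistic initial values and a step size that is small relative to the temperature. The equilibrium guarantee concerns averages formed from both players' tables, and we make no claim about last iterates or unweighted averages. We do not claim that the exponents are optimal. Finally, Theorem 5.1 rules out a general minimax guarantee with private cards, so our results do not replace CFR in poker.

## A. Guarantee Against Any Opponent

*Proof of Theorem 4.5.* Let $\mu$ attain the maxima in Definition 4.1. Both $W$ and $\mu$ are deterministic, $W(s)\le H_s$, and every summand in (4) is nonnegative. Put $E_{H+1}=K$. Lemmas 3.1 and 4.3, together with $\mathbb EF_{h+1}=\mathbb EE_{h+1}$, give
$$
\mathbb EE_h\le eA\,\mathbb EE_{h+1}+\frac{S_h}\alpha.
$$
Hence $\mathbb EE_1\le(eA)^H(K+S/\alpha)$. Since $E_1=\sum_ke^{(W(s_1)-V_k(s_1))/\tau}$, Jensen's inequality yields
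$$
\mathbb E\sum_k\big(W(s_1)-V_k(s_1)\big)\le\tau K\log\frac{\mathbb EE_1}K\le\tau HK\log(eA)+\frac{\tau S}\alpha.
$$
Adding Lemma 4.4 bounds the regret by
$$
\tau HK(1+2\log A)+\frac{HSA+\tau S}\alpha\le4\tau HK\log A+\frac{2HSA}\alpha.
$$
For the stated tuning, $HSA/\alpha=\tau HK$, and $4\log A+2\le7\log A$. ∎

## B. Guarantee in Any Environment

Because $\bar W$ depends on the run, we need high-probability bounds that do not involve it. Assume the parameters of Theorem 4.6 throughout this appendix.

We use the inequality of Freedman (1975). If a martingale $Y$ starts at zero, has increments at most $c$, and has predictable quadratic variation $\langle Y\rangle$, then
$$
\Pr\big(\exists k:\ Y_k\ge x,\ \langle Y\rangle_k\le v\big)\le\exp\Big(-\frac{x^2}{2v+2cx/3}\Big).
$$

**Lemma B.1.** *With probability at least $1-\delta/3$, every $(s,a)$ satisfies*
$$
R(s,a)-\tau\Omega(s)\le\frac{2\tau}\alpha e^{-H_s/\tau}.
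$$

*Proof.* Fix $s\in\mathcal S_h$ and $a$, and define $\phi_k$ as in Lemma 3.1. Let $R_k$ and $\Omega_k$ be the sums defining $R(s,a)$ and $\Omega(s)$, restricted to the first $k$ episodes. Put
$$
Y_k=\sum_{j\le k}\big(\phi_{j+1}-\mathbb E[\phi_{j+1}\mid\mathcal F_{j,h}]\big),\qquad
B_k=\phi_1+\eta H\Omega_k,\qquad \kappa=\frac{0.9\,\tau}H.
$$
Summing (3) gives
$$
\phi_{k+1}\le\phi_1-\eta R_k+\eta^2H^2\Omega_k+Y_k. \tag{6}
$$
We show that, with high probability, $Y_k\le\kappa B_k$ for all $k\le K$.

Suppose $m$ is the first index at which this fails. Choose $b=2^i\phi_1$, with $i\ge0$ an integer, so that $b\le B_m<2b$. Since $|R_k|\le H\Omega_k$, inequality (6) gives
$$
\phi_k\le3B_{k-1}<6b\qquad\text{for all }k\le m.
$$
Thus, up to time $m$, $Y$ agrees with the martingale $Y^b$ obtained by keeping the $k$-th increment only when $\phi_k\le6b$.

At a visit to $s$, the value $\phi_k$ changes with probability at most $\pi_k(a\mid s)$, and by at most $(e^{\eta H}-1)\phi_k\le2\eta H\phi_k$. The increments of $Y^b$ are therefore at most $24\eta Hb$. Using $\pi_k(a\mid s)\phi_k=1/Z_k(s)$ again,
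$$
\langle Y^b\rangle_m\le4\eta^2H^2\cdot6b\cdot\Omega_m\le48\eta Hb^2.
$$
Also $Y^b_m>\kappa b$. For each fixed $b$, Freedman's inequality bounds the probability of this event by
$$
\exp\Big(-\frac{\kappa^2}{112\,\eta H}\Big)\le e^{-\iota},
$$
because $\eta H\le\tau^2/(144H^2\iota)$.

Since $Z_k(s)\ge1$, we have $B_K/\phi_1\le1+Ke^{H/\tau}$. There are thus at most $4KH/\tau$ possible values of $b$. A union bound over $b$, $s$ and $a$ gives failure probability at most $\delta/3$.

Outside this event, (6) and $\phi_{K+1}\ge0$ imply
$$
R_K\le\frac{2\phi_1}\eta+(\eta H^2+\kappa H)\,\Omega_K.
$$
Finally, $\eta H^2+\kappa H\le\tau/144+0.9\tau\le\tau$. ∎

**Lemma B.2.** *With probability at least $1-\delta/3$, every $s\ne s_1$ satisfies*
$$
\widehat\Omega(s)\le5\iota\,\Omega(s)+\iota\,e^{-H_s/\tau}.
$$

*Proof.* For $0\le j<K$, let *gap $j$* consist of the episodes $k\le K$ strictly after the $j$-th visit to $s$ and strictly before the next visit, if there is one. Gap $0$ starts at the beginning of the run.

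From the start of a gap, the running product of $e^{p_k(s)}\mathbf 1\{k\notin\mathcal K(s)\}$ is a nonnegative supermartingale, since $(1-p)e^p\le1$. By the maximal inequality, the sum of $p_k(s)$ over the gap exceeds $\iota$ with probability at most $e^{-\iota}$. All these sums are therefore at most $\iota$, except with probability $SKe^{-\iota}\le\delta/3$.

The value $Z_k(s)$ is constant over a gap and the visit that ends it. Completed gaps and their visits thus contribute at most $(\iota+1)\Omega(s)$ to $\widehat\Omega(s)$.

The final gap contributes at most $\iota/Z_{K+1}(s)$. If $s$ has been visited, then $1/Z_{K+1}(s)\le e\,\Omega(s)$, because the last update changed $Z(s)$ by a factor of at most $e$. Otherwise $1/Z_{K+1}(s)\le e^{-H_s/\tau}$. The claim follows from $\iota+1+e\iota\le5\iota$. ∎

*Proof of Theorem 4.6.* By Lemma 4.4 and Markov's inequality, $L\le KH\log A+\iota$ with probability at least $1-\delta/3$. Work on the intersection of this event with those of Lemmas B.1 and B.2.

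Take $W=\bar W$, and let $\mu$ be optimal at every infostate of the reweighted MDP. Its Bellman equation is (4) with equality, and $W(s)\le H_s$. Lemma 4.3 and the two lemmas above give
$$
E_h\le eAF_{h+1}+\frac{2S_h}\alpha,\qquad F_{h+1}\le5\iota E_{h+1}+\iota S_{h+1}\quad(h<H).
$$
Put $D_h=E_h+S_h$ and $D_{H+1}=K$. Then $D_h\le14A\iota\,D_{h+1}+3S_h/\alpha$ for every $h\le H$, so
$$
E_1\le(14A\iota)^H(K+3S/\alpha).
$$
Jensen's inequality over the $K$ episodes yields
$$
\sum_k\big(\bar W(s_1)-V_k(s_1)\big)\le\tau HK\log(14A\iota)+\frac{3\tau S}\alpha.
$$
Adding Lemma 4.4 and using $\tau\iota\le1/\alpha$, we obtain
$$
\sum_k\big(\bar W(s_1)-G_k\big)\le\tau HK\log(14A^2\iota)+\frac{HSA+3S+1}\alpha\le K\epsilon_K.\qquad∎
$$

## C. The Discounted Setting

*Proof of Theorem 4.8.* We have $0\le W\le H$, so the claim is trivial if $\alpha N<S$. Assume $\alpha N\ge S$. Put
$$
x_t=\frac{W(s_t)-V_t(s_t)}\tau,\qquad X=\frac1N\,\mathbb E\sum_{t\le N}e^{x_t}.
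$$

Entries and targets lie in $[0,H]$. The proof of Lemma 3.1 therefore applies unchanged, with steps in place of episodes, $H_s=H$, and the discounted target.

Repeat the proof of Lemma 4.3, with $\mu$ attaining the maxima in the definition of $W$ and with
$$
z=1+\log\pi_t(a\mid s_t)+\gamma\,\frac{W(s')-M_t(s')}\tau.
$$
Identity (5) holds with $\gamma M_t(s')$ and $\gamma W(s')$ in place of $M_k(s')$ and $W(s')$. Summing over all steps and taking expectations gives
$$
NX\le\frac S\alpha+e\,\mathbb E\sum_{t\le N}\exp\Big(\gamma\,\frac{W(s_{t+1})-M_t(s_{t+1})}\tau\Big).
$$
Since $V_{t+1}\le M_t+\tau\log A+\alpha H$ and $\alpha H\le\tau$, each exponential is at most $eA\,e^{\gamma x_{t+1}}$.

If $s_{N+1}$ has not been visited before, then $e^{x_{N+1}}\le1$. Otherwise $e^{x_{N+1}}\le e\cdot e^{x_t}$, where $t\le N$ is its last visit. Hence $\frac1N\mathbb E\sum_{t\le N}e^{x_{t+1}}\le4X+1$. By concavity of $y\mapsto y^\gamma$,
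$$
X\le1+e^2A(4X+1)^\gamma.
$$
If $X\ge1$, this implies $X\le38AX^\gamma$. In all cases $(1-\gamma)\log X\le\log(38A)$, and Jensen's inequality gives
$$
\frac{1-\gamma}N\,\mathbb E\sum_{t\le N}\big(W(s_t)-V_t(s_t)\big)\le\tau\log(38A). \tag{7}
$$

As in Lemma 4.4,
$$
\sum_{t\le N}\big(r_t+\gamma M_t(s_{t+1})-Q_t(s_t,a_t)\big)\ge-\frac{HSA}\alpha.
$$
Use $M_t(s_{t+1})\le V_{t+1}(s_{t+1})+\tau$ for $t<N$, together with $M_N\le H$, $V_1\ge0$ and (2). This gives
$$
\mathbb E\sum_{t\le N}\big((1-\gamma)V_t(s_t)-r_t\big)\le\frac{HSA}\alpha+H+\tau N(1+\log A).
$$
Divide by $N$ and add (7). The theorem follows because $38e<104$ and $H\le HSA/\alpha$. ∎

## D. Failure in the One-Card Game

*Proof of Theorem 5.1.* Set
$$
g=\frac1{32},\qquad n=\Big\lceil\frac4\alpha\Big\rceil,\qquad m=\Big\lceil\frac{e^{3g/\tau}}\alpha\Big\rceil.
$$
Then $n\le5/\alpha$ and $(1-\alpha)^n<g$. The opponent alternates between the two guesses in phases of $m$ episodes. All $o(\cdot)$ terms below refer to $\tau\to0$ and are uniform in $\alpha$ and in the past.

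Fix a card, and let $q_c$ and $q_b$ be its entries for checking and betting. Both start at $1$ and remain in $[0,1]$, and $q_c\ge1/4$ always. Call a phase *bad* if the guess equals this card, and *good* otherwise.

**Bad phases.** Neither entry increases. After $n$ checks we have $q_c\le1/4+g$, and after $n$ bets we have $q_b\le g$. One of these happens within $2n$ deals of the card. While $q_c\le1/4+g$ and $q_b>1/4-g$, the learner bets with probability at least $e^{-2g/\tau}/2$.

If the phase lasted indefinitely, the expected number of episodes until $q_b\le1/4-g$ would therefore be at most
$$
2\big(2n+2ne^{2g/\tau}\big)=o(m).
$$
By Markov's inequality, the phase ends with $q_b\le1/4-g$ with probability $1-o(1)$.

**Good phases.** Suppose the phase starts with $q_b\le1/4-g$. Let $C$ count the bets with this card during the phase, stopping the count as soon as it exceeds $g/(2\alpha)$. Each bet raises $q_b$ by at most $\alpha$, so every counted bet is chosen while $q_b\le1/4-g/2$.

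While the count is running, the odds of betting against checking are at most $e^{-g/(2\tau)}$. The expected number of counted bets before the $n$-th check is thus at most $ne^{-g/(2\tau)}$. After $n$ checks we have $q_c\ge1/2-g$, and a counted bet has probability at most $e^{-7g/\tau}$ per episode. Hence
$$
\mathbb EC\le ne^{-g/(2\tau)}+me^{-7g/\tau}=o(1/\alpha).
$$
By Markov's inequality, with probability $1-o(1)$ the phase contains at most $g/(2\alpha)=o(m)$ bets with this card.

**The average reward.** In every phase after the first, one card is in a bad phase and earns at most $1/4$ per deal. The other is in a good phase that follows a bad one, and earns $1/2+o(1)$ per deal in expectation. The expected average reward of the phase is at most $3/8+o(1)$.

Choose $\tau_0$ so that this bound is at most $7/16$ whenever $\tau\le\tau_0$. For $\tau>\tau_0$, let the opponent guess independently and uniformly. Betting then earns $1/2$ in expectation, checking earns $3/8$, and the learner checks with probability at least $e^{-1/\tau_0}/2$. The theorem holds with $c=e^{-1/\tau_0}/16$. ∎
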